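\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand\E{\mathbf{E}}
\newcommand\PP{\mathbf{P}}
\newcommand\R{\mathbf{R}}
\newcommand\Z{\mathbf{Z}}
\newcommand\C{\mathbf{C}}
\newcommand\T{\mathrm{T}}
\newcommand\one{\mathbf{1}}
\newcommand\im{\operatorname{Im}}
\newcommand\re{\operatorname{Re}}
\newcommand\negl{O(\sigma^{-\infty})}
\newcommand\cA{\mathcal{A}}
\newcommand\cC{\mathcal{C}}
\newcommand\cD{\mathcal{D}}
\newcommand\cJ{\mathcal{J}}
\newcommand\cK{\mathcal{K}}
\newcommand\cL{\mathcal{L}}
\newcommand\cM{\mathcal{M}}
\newcommand\cO{\mathcal{O}}

\title{Extended states of diluted Wishart matrices\\ with large aspect ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

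\begin{document}
\maketitle

\begin{abstract}
We study the adjacency operator of the two-type Galton--Watson tree which is the local limit of an $n\times\alpha n$ matrix with Bernoulli entries of parameter $c/n$. This tree can be infinite as soon as $c>\alpha^{-1/2}$. We prove that, as $\alpha\to\infty$, the infimum of the values of $c$ for which it has absolutely continuous spectrum is equivalent to $c_*=(81\pi^5/8)^{1/3}\alpha^{-1/3}(\log\alpha)^{-4/3}$. When $c/c_*>1$ is fixed and $\alpha$ is large, we show that this spectrum, once squared, lies in narrow bands near the integers, and we compute their asymptotic positions and widths.
\end{abstract}

\section{Introduction}

Let $A_n$ be an $n\times m$ matrix with independent Bernoulli entries of parameter $c/n$, where $m/n\to\alpha>0$. Noiry \cite{N} studies the limit $\mu_{\alpha,c}$ of the spectral measures of $c^{-1}A_nA_n^T$. He computes its moments and its first deviation from the Marchenko--Pastur law. Following Bordenave and Lelarge \cite{BL}, he also describes it through a random tree $\T$, whose levels reproduce alternately with the Poisson laws $\mathcal P(\alpha c)$ and $\mathcal P(c)$. A remark in \cite{N}, based on \cite{BSV}, ties the continuous part of $\mu_{\alpha,c}$ to percolation. (The condition is written $c>1$ there. For general $\alpha$, the tree can be infinite if and only if $\alpha c^2>1$.)

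We ask how large $c$ must be for the tree itself to carry extended states, that is, absolutely continuous spectrum. We answer this question for large $\alpha$ (Corollary \ref{cor}). Extended states do not appear at the percolation threshold $\alpha^{-1/2}$, but at $(1+o(1))c_*$, where
\begin{equation}\label{cstar}
c_*=\left(\frac{81\,\pi^5}{8\,\alpha\,(\log\alpha)^4}\right)^{1/3}.
\end{equation}
In particular, the mean offspring $\alpha c^2$ can be as large as $\alpha^{1/3-o(1)}$ with no absolutely continuous spectrum at any energy. Our main result (Theorem \ref{main}) gives the asymptotic phase diagram, at all energies, for $c=O(c_*)$. When $c/c_*>1$ is fixed, extended states occupy a number of order $\sqrt{\alpha c}$ of separate bands, of width $O((\log\alpha)^{-2})$.

Here is an informal explanation. Most nonzero columns of $A_n$ contain a single $1$. Hence $A_nA_n^T$ resembles an Anderson model on a graph of mean degree $K=\alpha c^2$, with a Poisson potential of maximal density $\rho=(2\pi\alpha c)^{-1/2}$. For a potential with a regular density on a regular tree, the transition occurs at $4\rho K\log K\approx1$. This was predicted by Abou-Chacra, Anderson and Thouless \cite{AAT} and proved by Bapst \cite{Ba}, using the criterion of Aizenman and Warzel \cite{AW}. Aggarwal and Lopatto \cite{AL} then obtained the mobility edges. In our model, that rule would give the wrong power of $\log\alpha$ in \eqref{cstar}. The potential is integer valued, and only the coupling to the neighbours broadens its atoms. It turns them into Cauchy peaks of height $1/(\pi^2K)$. The density $\rho$ must be replaced by its geometric mean with this height, which leads to $4\rho K\log^2K\approx\pi^2$.

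On Galton--Watson trees, absolutely continuous spectrum was obtained by Bordenave \cite{B1} for trees close to a regular one, and by Arras and Bordenave \cite{AB} for Poisson offspring of large mean. Becker and Oltman \cite{BO} proved that it is absent, for percolation on a regular tree, in an interval above the percolation threshold. Its onset is also the subject of the preprint \cite{X}, whose text we have not been able to consult. For sparse bipartite graphs, localization and singularities at the integers were studied numerically by Slanina \cite{S}. We know of no earlier statement or prediction of \eqref{cstar}.

Section \ref{s2} contains the statements. Section \ref{s3} describes the peaks. Section \ref{s4} proves the absence of extended states, using the transfer operator of \cite{AAT,Ba}. We let it act on $L^2$, where a rare event costs no more than its probability. Section \ref{s5} proves their existence. The mechanism is the resonant one of \cite{AW}, but their theorem needs a potential with a density, so we give a direct argument.

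\section{A threshold for extended states}\label{s2}

Let $\T$ be the Galton--Watson tree with root $o$ in which the vertices of even depth, called \emph{rows}, have $\mathcal P(\alpha c)$ children, and the others, called \emph{columns}, have $\mathcal P(c)$ children. The rows of depth $2n$ form \emph{generation} $n$. The adjacency operator $H$ of $\T$ is almost surely essentially self-adjoint, since the law of $\T$ is a component of a unimodular mixture \cite[Proposition 2.2]{B2}. Let $\mu_\T$ be the image by $x\mapsto x^2$ of the spectral measure of $H$ at $o$. Then $\mu_{\alpha,c}$ is the image of $\E\mu_\T$ by $x\mapsto x/c$.

We set
\[
d=\alpha c,\qquad \sigma=\sqrt d,\qquad K=\alpha c^2,\qquad \rho=\frac1{\sigma\sqrt{2\pi}},\qquad \gamma=\pi K\rho .
\]
For an energy $E\ge0$, let $\tau=(E-d)/\sigma$ and
\[
f=e^{-\tau^2/2},\qquad \tilde f=\frac1\pi\,\mathrm{p.v.}\!\int_\R\frac{e^{-s^2/2}}{\tau-s}\,\mathrm ds,
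\]
\[
\lambda(E)=\frac{(\gamma f)^2}{(\gamma f)^2+\operatorname{dist}(E-\gamma\tilde f,\Z)^2},
\qquad
\Lambda(E)=\Big(\frac c{c_*}\Big)^{3/2}f\,\lambda(E).
\]

\begin{theorem}\label{main}
For every $\varepsilon\in(0,1/2)$ there exists $\alpha_0$ such that, for $\alpha\ge\alpha_0$ and $0<c\le c_*/\varepsilon$, the following holds almost surely.
\begin{enumerate}
\item The operator $H$ has no absolutely continuous part in the set $\{x:\Lambda(x^2)\le1-\varepsilon\}$.
\item If $\T$ is infinite, the absolutely continuous part of $\mu_\T$ has a positive density at almost every $E$ such that $\Lambda(E)\ge1+\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{remark}
The first statement does not exclude singular continuous spectrum. We claim nothing for $c\gg c_*$, and no monotonicity in $c$.
\end{remark}

\begin{corollary}\label{cor}
Let $c_q(\alpha)$ be the infimum of the $c$ for which $H$ has absolutely continuous spectrum with positive probability. Then $c_q(\alpha)/c_*\to1$ as $\alpha\to\infty$.

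Moreover, for every $b>1$ there exists $C$ such that, for $c=bc_*$ and $\alpha$ large, the following holds almost surely on the event that $\T$ is infinite. The absolutely continuous part of $\mu_\T$ is carried by the intervals $\{|E-k|\le C(\log\alpha)^{-2}\}$, $k\in\Z$, and it charges all those with $|k-\alpha c|\le\sqrt{2\alpha c\log b}$.
\end{corollary}

\begin{proof}
We have $\Lambda\le(c/c_*)^{3/2}$, so $\liminf c_q/c_*\ge1$. For $c=bc_*$ we have $\gamma\asymp(\log\alpha)^{-2}$. Since $\tilde f$ is bounded, $\Lambda(E)>1/2$ forces $\operatorname{dist}(E,\Z)=O(\gamma)$. For $k$ as in the statement, there is $E=k+O(\gamma)$ with $E-\gamma\tilde f=k$, and there $\Lambda(E)\ge\sqrt b-o(1)$. As $\Lambda$ is continuous, Theorem \ref{main} applies on a neighbourhood of this point.
\end{proof}

We now prepare the proof of Theorem \ref{main}. If $K\le1$, then $\T$ is finite and there is nothing to prove, so we assume $K>1$. Put $L=\log\sigma$. Then $\frac14\log\alpha\le L\le(\frac13+o(1))\log\alpha$, and
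\begin{equation}\label{regime}
K=O(\sigma/L^2),\qquad c\le1/\sigma,\qquad
\theta:=\frac{4K\rho L^2}{\pi^2}=\Big(\frac c{c_*}\Big)^{3/2}\Big(\frac{3L}{\log\alpha}\Big)^2 .
\end{equation}
The last factor is at most $1+o(1)$, and it tends to $1$ if $c\ge c_*/2$.

We write $z=E+i\eta$ with $E>0$ and $0<\eta\le e^{-\sigma}$. Asymptotic notation refers to $\alpha\to\infty$ with $\varepsilon$ fixed, and is uniform in $c$, $E$ and $\eta$. A quantity is \emph{negligible}, written $\negl$, if it is $O(\sigma^{-B})$ for every $B$.

Let $w\in\C_+$ with $w^2=z$. Let $G_v$ be the diagonal entry at $v$ of $(w-H_v)^{-1}$, where $H_v$ is the adjacency operator of the subtree issued from $v$. Then $G_v=(w-\sum_uG_u)^{-1}$, the sum being over the children of $v$. For a row $v$ and a column $j$, put $\zeta_v=w/G_v-1$ and $h_j=wG_j$. The recursion becomes
\begin{equation}\label{rec}
\zeta_v=z-1-\sum_{j\text{ child of }v}h_j,\qquad
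h_j=\Big(1-\sum_{u\text{ child of }j}\frac1{1+\zeta_u}\Big)^{-1}.
\end{equation}
A column without child has $h_j=1$, and a column with a single child $u$ has $h_j=1+1/\zeta_u$. We call $\zeta=\zeta_o$ the cavity variable. It satisfies $(1+\zeta)^{-1}=\int(z-x)^{-1}\mu_\T(\mathrm dx)$ and $\im\zeta\ge\eta$.

For almost every $E$, almost surely, all the $1+\zeta_v$ and $h_j$ have finite nonzero limits as $\eta\to0$, by the boundary theory of Herglotz functions and Fubini's theorem. The absolutely continuous part of $\mu_\T$ has density $\pi^{-1}\im\zeta/|1+\zeta|^2$, evaluated at $E+i0$. For a row $v$, let $\Pi_v$ be the product of the factors $h_j/(1+\zeta_u)$ over the pairs (column $j$, child $u$) on the path from $o$ to $v$. Taking imaginary parts in \eqref{rec} gives
\begin{equation}\label{flux}
\im\zeta_o=\sum_{v\text{ in generation }n}|\Pi_v|^2\im\zeta_v\qquad\text{at }z=E+i0 .
\end{equation}

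It is convenient to make the variables real, by a device familiar from the Cauchy model (see \cite{MD}). The \emph{projection} of $t\in\C$ is $\re t+|\im t|\,\Gamma$, where $\Gamma$ is an independent standard Cauchy variable. In law, projection commutes with real M\"obius maps, and with sums of points lying on the same side of $\R$. Let $X$ be the projection of $\zeta$ and let $\nu$ be its law. By \eqref{rec},
\begin{equation}\label{rde}
X\overset{(d)}=Y-N,\qquad Y=E-1+\eta\Gamma-\sum_j\Big(1-\sum_{u\text{ child of }j}\frac1{1+X_u}\Big)^{-1}.
\end{equation}
Here $N\sim\mathcal P(de^{-c})$ counts the childless columns attached to the root, $j$ runs over the other columns attached to it, and the $X_u$ are independent copies of $X$. The variables $Y$ and $N$ are independent. The number of indices $j$ is Poisson with mean at most $K$. Those with a single child have mean number $K_1=Ke^{-c}$, and those with several children have mean number at most $Kc=o(1)$.

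Let $\varpi(n)=\PP(N=n)$ for $n\in\Z$. The local limit theorem, with its error $O(\sigma^{-2})$, and the relation $\E N=d-O(K)$ give
\begin{equation}\label{llt}
\varpi(n)=\rho\,e^{-(n-d)^2/2\sigma^2}+O(\rho/L^2),\qquad \varpi(n+1)-\varpi(n)=O(\sigma^{-2}).
\end{equation}
Moreover $\PP(|N-d|>\sigma L/2)$ is negligible. Put
\[
\rho_E=\max\{\varpi(n):|n-E|\le\sigma L^{-3/2}\}.
\]
This is negligible if $|E-d|>\sigma L$. Otherwise $\varpi(n+1)/\varpi(n)=1+O(L/\sigma)$ in the range of the maximum, so that $\varpi(n)=(1+o(1))\rho_E$ throughout this range.

\section{The law of the cavity variable}\label{s3}

In this section we assume $K\ge\sigma^{1/5}$. Let $\Psi(\nu')$ be the law of $Y-N$ in \eqref{rde} when the $X_u$ have an absolutely continuous law $\nu'$. Thus $\Psi(\nu)=\nu$.

Call a column $j$ in \eqref{rde} \emph{regular} if it has at most $L$ children, all with $|X_u|>20L$, and \emph{resonant} otherwise. A regular column contributes a term of $(0,2)$ to the sum. Hence, outside a negligible event,
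\begin{equation}\label{nores}
\text{if no column is resonant, then }|Y-E|\le5K .
\end{equation}
Let $\beta$ be the mean number of resonant columns. Let $\cK$ be the set of absolutely continuous laws of variables $Y'-N$, where $Y'$ is independent of $N$ and $\PP(|Y'-E|>5K)\le L^{-1/2}$.

\begin{lemma}\label{lres}
We have $\Psi(\cK)\subset\cK$ and $\nu\in\cK$. For $\nu'=\nu$, we have $\beta\le CKL\rho_E+\negl$.
\end{lemma}

\begin{proof}
Since $c\le1/\sigma$, we have $\beta\le K\nu'([-20L,20L])+\negl$. If $\nu'$ has $-N$ as an independent summand, as $\nu$ does, this is $O(KL\rho)=O(1/L)$. Then $\Psi(\nu')\in\cK$ by \eqref{nores}. For $\nu'=\nu$, conditioning on $Y$ gives
\[
\nu([-20L,20L])\le CL(\rho_E+\beta\rho)+\negl .
\]
Therefore $\beta\le CKL\rho_E+O(1/L)\beta+\negl$.
\end{proof}

\subsection{A density which is regular uniformly in $\eta$}

\begin{lemma}\label{losc}
Let $E\le3d$ and let $X'$ have a law in $\cK$. Suppose that $\sigma^7\le|\xi|\le\sigma^{75}$, or that $|E-d|\le\sigma L$ and $\sigma/L^3\le|\xi|\le\sigma^{75}$. Then
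\[
\E\big[1-\cos\big(\xi(1+1/X')\big);\ |X'|>20L\big]\ge L^{-11}.
\]
\end{lemma}

\begin{proof}
Condition on $Y'=y$ with $|y-E|\le5K$. One of the intervals $[d-2\sigma,d-\sigma]$ and $[d+\sigma,d+2\sigma]$, say $I$, is at distance $M\ge\sigma$ from $y$. We have $M\le3\sigma^2$, and $M\le2\sigma L$ in the second case. Put $F(t)=\xi(1+1/(y-t))$.

Let $k\ge1$ be the least integer such that $a:=k!\,|\xi|M^{-k-1}\le1$. Then $k\le75$, and $2^{-k-1}a\le|F^{(k)}|\le a$ on $I$. In the first case $k\ge3$. If $k\ge2$, minimality gives $a\ge1/M$, so that $a\sigma^k\ge1$ in both cases. If $k=1$, then $a\sigma\ge L^{-5}/4$.

Take $q=\lfloor\min(a^{-1/k},\sigma/4k)\rfloor\ge1$. For every progression $n,n+q,\dots,n+kq$ of integers in $I$, the $k$-th difference of $F$ has modulus between $L^{-5}/C$ and $1$. At one point of the progression, $F$ is therefore at distance at least $2^{-k}L^{-5}/C$ from $2\pi\Z$. There are at least $\sigma/2$ progressions, and a point belongs to at most $k+1$ of them. Since $\varpi\asymp1/\sigma$ on $I$, the conditional expectation is at least a constant times $L^{-10}$.
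\end{proof}

\begin{lemma}\label{lsmooth}
Let $E\le3d$. There exists a function $p\ge0$, whose supremum and Lipschitz constant are at most $\sigma^{15}$, such that $\nu\ge p(x)\mathrm dx$ and $\int p\ge1-e^{-K/10}$.
\end{lemma}

\begin{proof}
We first show that if $\nu'\in\cK$ has this property, with a function $p$, then so does $\Psi(\nu')$. Let $\chi:\R\to[0,1]$ be $1$-Lipschitz, equal to $1$ on $\{2\le|x|\le\sigma^3\}$ and supported in $\{1\le|x|\le\sigma^3+1\}$. Since $\nu'\in\cK$, we have $\int\chi p\ge1/2$. By thinning, mark some single-child columns so that their values $X_u$ form a Poisson process of intensity $K_1\chi p$, independent of everything else.

Let $\nu''$ be the law of $Y-N$ restricted to the event that at least three columns are marked. Its mass is at least $1-e^{-K/10}$. An integration by parts gives
\[
\Big|\int e^{i\xi/x}\chi p\,\mathrm dx\Big|\le\frac{\|(x^2\chi p)'\|_1}{|\xi|}\le\frac{\sigma^{25}}{2|\xi|},
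\qquad\text{hence}\qquad |\widehat{\nu''}(\xi)|\le\frac{\sigma^{75}}{|\xi|^3}.
\]
For $\sigma^7\le|\xi|\le\sigma^{75}$, Lemma \ref{losc}, applied to the single-child columns, gives
\[
|\widehat{\nu''}(\xi)|\le|\widehat{\Psi(\nu')}(\xi)|+e^{-K/10}\le e^{-K_1L^{-11}}+e^{-K/10}=\negl .
\]
Thus $\int(1+|\xi|)|\widehat{\nu''}(\xi)|\,\mathrm d\xi\le\sigma^{15}$, and the density of $\nu''$ satisfies the required bounds.

The law $\nu_0$ of $E-1-N+\Gamma$ belongs to $\cK$ and has the property. By the Arzel\`a--Ascoli theorem, it remains to check that $\Psi^n(\nu_0)\to\nu$ weakly. Now $\Psi^n(\nu_0)$ is the projected law of the output of \eqref{rec}, when generation $n$ is given independent boundary values $\zeta_v=E-1-N_v+i$, with $N_v$ distributed as $N$. The corresponding numbers $G_v=w/(1+\zeta_v)$ have nonpositive imaginary part, because $\arg(1+\zeta_v)\ge\arg(E+i)\ge\arg w$.

Freeze these numbers, and run the recursion for $G$ with an arbitrary parameter $w'\in\C_+$. The output $G^{(n)}_o(w')$ is analytic and bounded by $1/\im w'$. Subtracting the two recursions level by level gives
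\[
\E|G^{(n)}_o(w')-G_o(w')|\le2K^{n-1}(\im w')^{3-4n}.
\]
So $G_o^{(n)}(w')\to G_o(w')$ almost surely when $\im w'$ is large, and then on all of $\C_+$ by Vitali's theorem. We conclude by taking $w'=w$.
\end{proof}

\subsection{Height and shape of the peaks}

\begin{prop}\label{peak}
Let $E\le3d$ and let $p$ be given by Lemma \ref{lsmooth}.
\begin{enumerate}
\item For $|x|\le20L$, we have $\pi^2Kp(x)\le1+o(1)$.
\item If $(c/c_*)^{3/2}f\ge1/2$ and $|x-1|\le2L^{-3}$, then $\pi^2Kp(x)=\lambda(E)+o(1)$.
\end{enumerate}
\end{prop}

\begin{proof}
Fix an even probability density $\varphi$ in the Schwartz class, with $\hat\varphi$ supported in $[-1,1]$. Put $\delta=\sigma^{-20}$, $\varphi_\delta=\delta^{-1}\varphi(\cdot/\delta)$ and
\[
\Theta(t)=\sum_{n\in\Z}\varphi_\delta(t+n)=\sum_{\xi\in2\pi\Z}\hat\varphi(\delta\xi)e^{i\xi t}\le C/\delta .
\]
By Lemma \ref{lsmooth},
\begin{equation}\label{moll}
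p(x)=\E\sum_n\varpi(n)\varphi_\delta(x-Y+n)+O(\sigma^{-5}).
\end{equation}
Let $Z$ be the contribution of the regular single-child columns to the sum in \eqref{rde}. It is independent of the other columns, and for $\xi\in2\pi\Z$,
\[
\E e^{i\xi Z}=e^{-K_1\psi(\xi)},\qquad \psi(\xi)=\E\big[1-e^{i\xi/X};\ |X|>20L\big].
\]

\emph{First statement.} If no column is resonant, \eqref{nores} and the decay of $\varphi$ allow us to bound $\varpi(n)$ by $\rho_E$ in \eqref{moll}, up to a negligible error. Otherwise we bound it by $2\rho$. Lemma \ref{lres} gives $\beta\rho=o(\rho_E)+\negl$. Hence
\begin{equation}\label{sumS}
p(x)\le(1+o(1))\rho_E\,\Sigma+O(\sigma^{-5}),\qquad
\Sigma:=\sum_{\xi\in2\pi\Z,\ |\xi|\le1/\delta}e^{-K_1\re\psi(\xi)},
\end{equation}
where we used $\sup_t\E\Theta(t+Z)\le\Sigma$. We may assume $|E-d|\le\sigma L$, since otherwise $\rho_E$ is negligible.

The terms of $\Sigma$ with $|\xi|\ge\sigma/L^3$ are negligible by Lemma \ref{losc}. Those with $|\xi|\le L^{3/2}$ contribute $O(L^{3/2})$. In between, conditioning on $Y$ gives
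\[
\re\psi(\xi)\ge(1-o(1))\rho_E\inf_y\sum_{\substack{t\in y+\Z\\20L<|t|\le\sigma/L^2}}\Big(1-\cos\frac\xi t\Big)\ge(\pi-o(1))\rho_E|\xi| .
\]
Indeed, after division by $|\xi|$, the sum is a Riemann sum for $\int_\R(1-\cos(1/s))\mathrm ds=\pi$. Its mesh $1/|\xi|$ tends to $0$ and its range exhausts $\R\setminus\{0\}$. Summing a geometric series,
\[
\Sigma\le O(L^{3/2})+\frac{1+o(1)}{\pi^2K\rho_E}.
\]
Since $K\rho_EL^{3/2}=o(1)$, the first statement follows.

\emph{Second statement.} Now $\tau=O(1)$, $\gamma\asymp L^{-2}$ and $\Sigma=O(L^2)$. We claim that
\begin{equation}\label{psi}
K_1\psi(\xi)=\gamma\big(f|\xi|-i\tilde f\xi+o(|\xi|)\big)\qquad\text{for }L^{3/2}\le|\xi|\le L^{5/2}.
\end{equation}
Fix a large constant $R$. Given $Y=y$, the expectation defining $\psi$ equals
\[
\sum_{20L<|t|\le R|\xi|}\varpi(y-t)(1-e^{i\xi/t})-i\xi\sum_{|t|>R|\xi|}\frac{\varpi(y-t)}t+O(\rho|\xi|/R),
\]
where $t$ runs over $y+\Z$. For every $y$, the first sum is $O(R\rho|\xi|)$ and the second is $O(\rho)$. For the latter, use $\varpi(y-t)=\varpi(\lfloor y\rfloor)+O(|t|/\sigma^2)$ when $|t|\le\sigma$, and $1/|t|\le1/\sigma$ otherwise. So the event $|Y-E|>5K$ contributes $o(\rho|\xi|)$.

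If $|y-E|\le5K$, then $\varpi(y-t)=\rho e^{-(\tau-t/\sigma)^2/2}+O(\rho/L^2)$ by \eqref{llt}. By Riemann approximation, the first sum is $\rho|\xi|(\pi f+O(1/R)+o(1))$. In the second sum, the terms with $|t|>\sigma^2$ contribute at most $\sigma^{-2}$, and the errors $O(\rho/L^2)$ in the others contribute $O(\rho/L)$. We may also subtract $\rho f\one_{|t|\le\sigma}/t$, whose sum is $o(\rho)$. What remains is a Riemann sum of mesh $1/\sigma$, equal to $\pi\rho\tilde f+o(\rho)$. Letting $R\to\infty$ proves \eqref{psi}.

With probability $1-o(1)$, independently of $Z$, all the columns in \eqref{rde} are regular with a single child. The complementary event contributes $o(\rho\Sigma)=o(1/K)$ to \eqref{moll}. Therefore
\[
p(x)=\rho f\sum_{\xi\in2\pi\Z}\hat\varphi(\delta\xi)\,e^{i\xi(x-E)-\eta|\xi|-K_1\psi(\xi)}+o(1/K).
\]
By the bounds on $\re\psi$, the terms outside the range of \eqref{psi} have sum $o(L^2)$. Inside this range, $\hat\varphi(\delta\xi)e^{i\xi x-\eta|\xi|}=1+o(1)$. Up to $o(L^2)$, the sum is thus
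\[
\sum_{\xi\in2\pi\Z}e^{-\gamma f|\xi|-i\xi(E-\gamma\tilde f)}
=\frac1\pi\sum_{n\in\Z}\frac{\gamma f}{(\gamma f)^2+(E-\gamma\tilde f-n)^2}
=\frac{\lambda(E)+o(1)}{\pi\gamma f}.
\]
Since $\rho/(\pi\gamma)=1/(\pi^2K)$, the proof is complete.
\end{proof}

\section{Absence of extended states}\label{s4}

\subsection{The transfer operator}

Define the M\"obius involution $m_s$ by
\[
u=m_s(x)=\frac{sx+1+s}{(1-s)x-s},\qquad\text{that is,}\qquad\frac1{1+u}+\frac1{1+x}=1-s .
\]
For real $s$, the formula
\[
U_sG(x)=\frac{G(u)}{|(1-s)x-s|}=\frac{|1+u|}{|1+x|}\,G(u),\qquad u=m_s(x),
\]
defines a self-adjoint unitary operator on $L^2(\R)$, since the prefactor is $|m_s'(x)|^{1/2}$. Note that $U_0G(x)=G(1/x)/|x|$, and that
\begin{equation}\label{far}
|s|\le1/10\text{ and }|x|>10\quad\Longrightarrow\quad|m_s(x)|\le1 .
\end{equation}
Let $V=X-1$, and let $S$ be a sum of $\mathcal P(c)$ independent copies of $1/(1+X)$. Put
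\[
\cA F(u)=\E F(V-u),\qquad \cC=\E U_S,\qquad \cL=K\cC\cA .
\]
The operators $\cA$ and $\cC$ are self-adjoint contractions of $L^2(\R)$ which preserve positivity.

\begin{lemma}\label{lcrit}
For every $n$, we have $\displaystyle\E\sum_{v\text{ in generation }n}\frac{|\Pi_v|\sqrt{\im\zeta_v}}{|\zeta_o+i|}\le\|\cL^n\|$.
\end{lemma}

\begin{proof}
By the Mecke formula for Poisson processes, the left-hand side equals $K^n\E[\sqrt{\im t_0}/|D|]$, where
\[
t_k=v_k-m_{s_k}(t_{k-1}),\qquad D=(t_n+i)\prod_{k=1}^n\big((1-s_k)t_{k-1}-s_k\big).
\]
Here $t_0$ and the $v_k+1$ are copies of $\zeta$, the $s_k$ are sums of $\mathcal P(c)$ copies of $1/(1+\zeta)$, and all these variables are independent.

Writing the M\"obius maps as matrices shows that $D$ is affine in each of $t_0$, $v_k$, $s_k$. It does not vanish when $\im t_0>0$ and $\im v_k\ge0\ge\im s_k$. If an affine function has no zero in an open half-plane, the logarithm of its modulus is the Poisson integral of its boundary values. By Jensen's inequality, the mean of $1/|D|$ can therefore only increase when we replace the $v_k$, the $s_k$ and finally $t_0$ by their projections.

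This gives the bound $\E[\sqrt{\im t_0}\int P_{t_0}\,\cL^nF_0]$, where $F_0(x)=1/|x+i|$ and $P_{t_0}$ is the Poisson kernel. We conclude with $\|P_{t_0}\|_2^2=1/(2\pi\im t_0)$ and $\|F_0\|_2^2=\pi$.
\end{proof}

\begin{prop}\label{decay}
If $\alpha$ is large and $\Lambda(E)\le1-\varepsilon$, then $\|\cL^n\|\to0$ as $n\to\infty$, uniformly in $\eta\le e^{-\sigma}$.
\end{prop}

This implies the first part of Theorem \ref{main}. Indeed, by \eqref{flux}, Lemma \ref{lcrit} and Fatou's lemma, $\zeta(E+i0)$ is almost surely real for almost every such $E$. The same then holds for all the $G_v$. Every diagonal entry of the resolvent of $H$ is obtained from $w$ and finitely many $G_v$ by subtractions and inversions. So it has real boundary values at almost every $x>0$ with $\Lambda(x^2)\le1-\varepsilon$. Negative $x$ follow because the spectral measures are symmetric.

We prove Proposition \ref{decay} in three cases, with two tools. First, let $Q(t)$ be the supremum of $\nu(I)$ over the intervals $I$ of length $t$. The Cauchy--Schwarz inequality gives $|\cA(\one_IF)|^2\le Q(|I|)\,\cA(|F|^2)$, so that
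\begin{equation}\label{conc}
\|\cA\one_I\|=\|\one_I\cA\|\le Q(|I|)^{1/2}.
\end{equation}
Second, it is enough to find an operator $\cM$ and constants $C$ and $\vartheta<1$ such that
\begin{equation}\label{goal}
\|\cL-\cM\|=\negl\qquad\text{and}\qquad\|\cM^n\|\le\sigma^C\vartheta^n\quad\text{for all }n\ge0 .
\end{equation}
Expanding $\cL^n$ then gives $\|\cL^n\|\le\sigma^C(\vartheta+\sigma^C\|\cL-\cM\|)^n$. We will take $\cM=K\cC_0\cA_0$, where $\cC_0$ and $\cA_0$ are obtained by removing a negligible mass from the laws of $S$ and $V$. The first condition in \eqref{goal} is then automatic, because $\cC$ and $\cA$ are averages of unitary operators.

\subsection{Small branching and large energies}

\emph{The case $K\le\sigma^{1/5}$.} With $I=[-1,1]$ we have $U_0=\one_IU_0+U_0\one_I$. Moreover $Q(2)=O(1/\sigma)$ and $\PP(S\ne0)\le c$. By \eqref{conc},
\[
\|\cL^2\|\le K^2\|\cA\cC\cA\|\le K^2\big(2Q(2)^{1/2}+c\big)=o(1).
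\]

\emph{The case $K\ge\sigma^{1/5}$ and $E>3d$.} Put $M=E-d>2\sigma^2$, $I=[-10,10]$ and $J=[M-\sigma L,M+\sigma L]$. By Lemma \ref{lres}, $\beta$ is negligible. So, outside negligible events, $|V-M|\le\sigma L-10$ and $|S|\le1/10$. We define $\cA_0$ and $\cC_0$ by these two restrictions. For $|s|\le1/10$, the set $m_s(J)$ is an interval of length at most $C\sigma L/M^2$. We claim that
\begin{equation}\label{Q0}
Q_0:=Q(C\sigma L/M^2)=O\Big(\frac L{\sigma K}\Big).
\end{equation}

Let $N_1$ be the number of single-child columns with $X_u\in J$, and let $Z_1$ be the sum of the corresponding $1/X_u$. Then $-(N+N_1+Z_1)$ is an independent summand of $X$. Outside a negligible event, $K/2\le N_1\le2K$. In that case $N_1/M=o(1)$ and
\[
|Z_1-N_1/M|=O(K\sigma L/M^2)=o(1/M).
\]
So, if $N+N_1+Z_1$ lies in a given interval of length $C\sigma L/M^2=o(1/M)$, both $N$ and $N_1$ are determined. They take these values with probability $O(\sigma^{-1}K^{-1/2})$.

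Given $N_1$, each term of $Z_1$ falls in a given interval of length $\sigma/(10M^2)$ with probability at most $1/2$. The Kolmogorov--Rogozin inequality \cite{P} states that a sum of $N_1$ independent variables with this property falls in such an interval with probability $O(N_1^{-1/2})$. Covering by $O(L)$ such intervals gives \eqref{Q0}.

By \eqref{regime} and \eqref{Q0}, $K^2Q_0=O(1/L)$. Since $\one_JU_s=U_s\one_{m_s(J)}$, \eqref{conc} gives
\[
\|\one_J\cM\|\le1/4,\qquad\|K\cA_0\cC_0\one_J\|\le1/4 .
\]
By \eqref{far}, $\one_{I^c}\cM=\one_{I^c}\cM\one_J$. As $J\subset I^c$, it follows that
\[
\cM^n=(\one_I\cM)^n+\sum_{j=0}^{n-1}(\one_I\cM)^j\,\one_{I^c}\cM\,(\one_J\cM)^{n-j-1}.
\]
We also have $\cA_0\one_I=\one_J\cA_0\one_I$. Insert these factors $\one_J$ in $(\one_I\cM)^j$, and then drop the factors $\one_I$ by positivity. This gives $\|(\one_I\cM)^j\|\le16K^24^{-j}$. Hence $\|\cM^n\|\le64K^3(n+1)4^{-n}$, which proves \eqref{goal}.

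\subsection{The main case}

Suppose now that $K\ge\sigma^{1/5}$ and $E\le3d$. We replace $\nu$ by $p(x)\mathrm dx$ in the definitions of $V$ and $S$, and we keep only the sums $S$ with at most $L$ terms. Thus
\[
\cA_0F(u)=\int p(1+x+u)F(x)\,\mathrm dx,\qquad \cC_0=e^{-c}U_0+\int U_s\,\omega(\mathrm ds),\qquad\omega(\R)\le c .
\]
On $\{|s|>1/10\}$, the measure $\omega$ has a density at most $Cc/s^2$. Indeed, if $k\le L$ terms $1/(1+X_u)$ add up to $s$, one of them has modulus at least $|s|/k$. For this term $|X_u|\le20L$, so $p(X_u)\le1$, and the density of the term is at most $k^2/s^2$. It remains to sum $k^3/s^2$ against $\mathcal P(c)$.

Let $r=L^3$ and $\kappa(u)=|u|^{-1}\one_{|u|\ge1/10}$. We introduce
\[
\ell=\sup_u\E\kappa(V-u),\qquad \ell'=2\ell\log(10r),\qquad \bar m=\E(\kappa*\kappa)(V),
\]
\[
\bar p=\sup_{|x|\le13}p(x),\qquad p_0=\sup_{|x-1|\le2/r}p(x).
\]
Every unit interval has $\nu$-mass $O(\rho)$, so $\ell=O(\rho L)$. By \eqref{llt} and Lemma \ref{lres}, this mass is at most $(f+o(1))\rho$ within distance $\sigma/L^2$ of the origin. The function $\kappa*\kappa$ is bounded, and $\kappa*\kappa(v)\le(4\log|v|+C)/|v|$ for $|v|\ge1$. The values $|V|>\sigma/L^2$ contribute $O(\rho L\log L)$ to $\bar m$. Hence $\bar m\le(4f+o(1))\rho L^2$. With Proposition \ref{peak}, we obtain
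\begin{equation}\label{coef}
\begin{gathered}
K\ell\le K\ell'=o(1),\qquad K\bar m\le\pi^2\theta f+o(1),\\
K\bar p\le\pi^{-2}+o(1),\qquad Kp_0\le\pi^{-2}\lambda'+o(1),
\end{gathered}
\end{equation}
where $\lambda'=\lambda(E)$ if $(c/c_*)^{3/2}f\ge1/2$, and $\lambda'=1$ otherwise. In both cases, $\theta f\lambda'\le1-\varepsilon+o(1)$.

We measure a function $F\ge0$ by the vector $\mathbf n(F)=(a_1,a_2,b_1,b_2)$, where
\[
a_1=\sup_{|x|>r}|x|F(x),\quad a_2=\sup_{10<|x|\le r}|x|F(x),\quad
b_1=\int_{|x|<1/r}F,\quad b_2=\int_{1/r\le|x|\le10}F .
\]
Let $G=\cA_0F$. The part of $F$ outside $[-10,10]$ contributes at most $\ell(a_1+a_2)$ to $G$ at every point. Any part $F'$ of $F$ contributes at most $\ell\int F'$ to $\int\kappa G$. Therefore
\begin{align*}
a_1(U_0G)&\le\sup_{|u|<1/r}G\le\ell(a_1+a_2)+p_0b_1+\bar p\,b_2,\\
a_2(U_0G)&\le\sup_{|u|\le2}G\le\ell(a_1+a_2)+\bar p\,(b_1+b_2),\\
b_1(U_0G)&\le\int\kappa G\le\bar m\,a_1+\ell'a_2+\ell(b_1+b_2),\\
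b_2(U_0G)&=\int_{|u|\le r}\kappa G\le\ell'(a_1+a_2)+\ell(b_1+b_2).
\end{align*}

Next we bound the contribution of $\omega$ in terms of $[G]=\sup_{[-2,2]}G+\int\kappa G$. For every $s$, using unitarity for $G\one_{[-2,2]}$ and a change of variables for the rest,
\[
\int_{-10}^{10}U_sG\le\sqrt{20}\,\|G\one_{[-2,2]}\|_2+\int_{|u|>2}\frac{11\,G(u)}{|1+u|}\,\mathrm du\le C[G].
\]
Let $|x|>10$. If $|s|\le1/10$, then $|x|U_sG(x)\le3[G]$ by \eqref{far}. If $|s|>1/10$, then $u=m_s(x)$ satisfies $|1+u|^{-1}\le13|s|$ and $|\mathrm ds|=|\mathrm du|/(1+u)^2$. Hence
\[
\int_{|s|>1/10}U_sG(x)\frac{\mathrm ds}{s^2}\le\frac1{|1+x|}\int G(u)\min\Big(130,\frac{100}{|1+u|}\Big)\mathrm du\le\frac{C[G]}{|x|}.
\]
So each coordinate of $\mathbf n(\int U_sG\,\omega(\mathrm ds))$ is $O(c[G])$. Moreover $K[G]\le C|\mathbf n(F)|$ by \eqref{coef}. Altogether, coordinate by coordinate,
\[
\mathbf n(\cM F)\le\left[
\begin{pmatrix}
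0&0&\pi^{-2}\lambda'&\pi^{-2}\\
0&0&\pi^{-2}&\pi^{-2}\\
\pi^2\theta f&0&0&0\\
0&0&0&0
\end{pmatrix}+o(1)\right]\mathbf n(F).
\]
The displayed matrix is bounded and has spectral radius $\sqrt{\theta f\lambda'}\le1-\varepsilon/2+o(1)$. It follows that $|\mathbf n(\cM^nF)|\le C(1-\varepsilon/4)^n|\mathbf n(F)|$.

Finally, $[G]\le(\|p\|_2+\|\kappa\|_2)\|F\|_2$, which gives $|\mathbf n(\cM F)|\le\sigma^C\|F\|_2$. In the other direction,
\[
\|\cM F\|_2\le K\|\kappa\|_2(a_1+a_2)+K\|p\|_2(b_1+b_2)\le\sigma^C|\mathbf n(F)| .
\]
Using these two bounds for the first and the last factor of $\cM^n$, we get \eqref{goal}. This proves Proposition \ref{decay}.

\section{Existence of extended states}\label{s5}

Let $\Lambda(E)\ge1+\varepsilon$. Then $c\ge c_*$, the numbers $f$ and $\lambda=\lambda(E)$ are bounded away from $0$, and $\theta f\lambda=\Lambda(E)+o(1)$. The second part of Proposition \ref{peak} applies. By \eqref{llt} and Lemma \ref{lres}, we also have
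\begin{equation}\label{coarse}
\nu(I)\ge(1-o(1))\rho f|I|\qquad\text{for all intervals }I\subset[-\sigma/L^2,\sigma/L^2]\text{ with }|I|\ge L .
\end{equation}

\begin{prop}\label{ext}
If $\alpha$ is large and $\Lambda(E)\ge1+\varepsilon$, then $\im\zeta(E+i\eta)$ does not tend to $0$ in probability as $\eta\to0$.
\end{prop}

\begin{proof}
Suppose that it does. Then $\zeta-X\to0$ in probability as well. We construct a set $\cO$ for which $\PP(\zeta\in\cO)$ is both zero and positive when $\eta$ is small. The parameters are chosen in the order $\alpha$, $n$, $\eta$. Terms $o(1)$ still refer to $\alpha$, and do not depend on $n$ or $\eta$.

Along a path of single-child columns, the cavity variables follow the Markov chain
\[
t_{k+1}=\zeta^{(k)}-1-\frac1{t_k},\qquad\text{so that}\qquad \im t_{k+1}=\im\zeta^{(k)}+\frac{\im t_k}{|t_k|^2},
\]
where the $\zeta^{(k)}$ are independent copies of $\zeta$. Let $\cJ$ be the set of integers $j$ such that $L^3\le e^{j/L}\le\sigma/L^3$, so that $|\cJ|\sim L^2$. For $j\in\cJ$, put
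\[
\cD_j=\{t\in\C_+:j\le L\log|t|<j+1\},\qquad \cD'_j=\{t\in\C_+:j\le-L\log|t|<j+1\}.
\]
Let $n$ be a large integer, and call step $k$ \emph{quiet} if $\im\zeta^{(k)}\le\sigma^{-10n}$. For $\eta$ small, $\im t_k\le\sigma^{-3}$ and $j\in\cJ$, we have
\begin{align}
\PP(t_{k+1}\in\cD'_j,\text{ quiet}\mid t_k)&\ge(1-o(1))\frac{2\lambda\,e^{-j/L}}{\pi^2KL}&&\text{if }t_k\in\textstyle\bigcup_i\cD_i,\label{tr1}\\
\PP(t_{k+1}\in\cD_j,\text{ quiet}\mid t_k)&\ge(1-o(1))\frac{2\rho f\,e^{j/L}}{L}&&\text{if }t_k\in\textstyle\bigcup_i\cD'_i.\label{tr2}
\end{align}
Indeed, outside an event of probability $\sigma^{-3}$, the step is quiet and $\zeta^{(k)}$ is within $\sigma^{-3}$ of its projection. For \eqref{tr1}, it then suffices that the projection falls in one of two intervals of length $(1-o(1))e^{-j/L}/L$, lying within $2L^{-3}$ of $1$. There we use Proposition \ref{peak}. For \eqref{tr2}, the two intervals have length $(1-o(1))e^{j/L}/L$, and we use \eqref{coarse}. In both cases $|\im(1/t_k)|$ is much smaller than these lengths. Define
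\[
\cO=\Big\{t\in\textstyle\bigcup_j\cD_j:\ |\log(\sigma^{5n}\im t)|\le10n/L\Big\}.
\]

\emph{Returns to $\cO$.} We claim that, for $n$ large and then $\eta$ small,
\begin{equation}\label{return}
K_1^{2n}\,\PP(t_{2n}\in\cO\mid t_0)\ge3\qquad\text{for all }t_0\in\cO .
\end{equation}
Consider quiet trajectories with $t_{2i-1}\in\cD'_{j_i}$ and $t_{2i}\in\cD_{j'_i}$ for $1\le i\le n$. All the $|t_k|$ lie in $[1/\sigma,\sigma]$. So the imaginary parts stay below $\sigma^{-3}$, and the terms $\im\zeta^{(k)}$ change $\log\im t_{2n}$ by at most $1$. For $n$ large, it follows that
\[
\Big|\log\frac{\im t_{2n}}{\im t_0}-\frac2L\sum_{i=1}^n(j_i-j'_i)\Big|\le\frac{2n}L+2L+1\le\frac{3n}L .
\]
We impose $\sum(j_i-j_i')=3n$ if $\im t_0\le\sigma^{-5n}$, and $\sum(j_i-j_i')=-3n$ otherwise. Then $t_{2n}\in\cO$.

By the Cauchy--Schwarz inequality, there are at least $(|\cJ|-3)^{2n}/(n|\cJ|)$ pairs of sequences in $(\cJ\cap(\cJ-3))^n$ with equal sums. Adding $3$ to every term of one of the two sequences gives a pair satisfying our constraint. By \eqref{tr1} and \eqref{tr2}, the left-hand side of \eqref{return} is at least
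\[
\frac{(|\cJ|-3)^{2n}}{n|\cJ|}\Big((1-o(1))\frac{4K\rho f\lambda}{\pi^2L^2}\Big)^ne^{-3n/L}
=\frac{\big((1-o(1))\,\theta f\lambda\big)^n}{n|\cJ|}\ge\frac{(1+\varepsilon/2)^n}{n|\cJ|}.
\]
This proves \eqref{return}. From now on $n$ is fixed.

\emph{The set $\cO$ has probability zero.} Let $q_\eta=\PP(\zeta\in\cO)$. By assumption, $q_\eta\to0$ as $\eta\to0$. Count the rows $v$ of generation $2n$, joined to $o$ through single-child columns, such that $\zeta_o\in\cO$ and $v$ is the only row of its generation with $\zeta_v\in\cO$. This count is at most $\one_{\zeta_o\in\cO}$.

By the Mecke formula, its mean is $K_1^{2n}$ times the probability of the same event for the endpoint $v$ of a path whose rows carry independent copies of $\T$. The probability that the $2n$ copies not rooted at $v$ produce another row $u$ of generation $2n$ with $\zeta_u\in\cO$ is at most $2nK^{2n}q_\eta$, independently of $\zeta_v$. By \eqref{return},
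\[
q_\eta\ge q_\eta\big(3-2nK^{4n}q_\eta\big).
\]
Hence $q_\eta=0$ for $\eta$ small.

\emph{The set $\cO$ has positive probability.} Start the chain from a copy $t_0$ of $\zeta$. By the Mecke formula again, the law of each $t_k$ is absolutely continuous with respect to that of $\zeta$. Let $j_-=\min\cJ$ and $j_+=\max\cJ$. By \eqref{coarse}, with positive probability $t_0\in\cD_{j_-}$ and $\eta\le\im t_0\le\sigma^{-10n}$.

Two quiet steps through $\cD'_{j_+}$ and back to $\cD_{j_-}$ change an imaginary part $y$ into a number between $2y$ and $\sigma^2(y+2\sigma^{-10n})$. By \eqref{tr1} and \eqref{tr2}, they have positive probability as long as $y$ is below the window which defines $\cO$. The ratio $e^{20n/L}$ of the endpoints of this window exceeds $3\sigma^2$ for $n$ large, so the chain cannot jump over it. Thus $\PP(t_{2k}\in\cO)>0$ for some $k$, and $q_\eta>0$. This is the desired contradiction.
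\end{proof}

We can now finish. For almost every $E$ with $\Lambda(E)\ge1+\varepsilon$, Proposition \ref{ext} shows that $q=\PP(\im\zeta(E+i0)=0)$ is less than $1$. By \eqref{flux} with $n=1$, the number $q$ is a fixed point of the generating function of the size of the first generation. It is therefore the extinction probability. Since $\zeta(E+i0)$ is real when $\T$ is finite, we get $\im\zeta(E+i0)>0$ almost surely on the event that $\T$ is infinite. Fubini's theorem gives the second part of Theorem \ref{main}.

\end{document}
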